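# Signs of Principal Minors and the Complexity of Box Constrained Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable nonlinear systems on a bounded box whose Jacobian is bounded and Lipschitz continuous, and all of whose principal submatrices have uniformly bounded inverses. This is a global form of the regularity condition behind active set Newton methods. If the principal minors are positive, a feasible Newton-type method succeeds with a number of linear systems that depends on the bounds (in the maximum norm) and the accuracy, but not on the dimension. Without the sign condition, we show that every method which evaluates the mapping only at feasible points needs exponentially many evaluations in the worst case. This holds even if the method is randomized, the bounds are absolute constants, and every principal subsystem is one-to-one. For fixed, sufficiently large bounds and fixed small accuracy, the cost is $2^{\Theta(r)}$, where $r$ is the number of indices that must be deleted to leave a $P$-matrix up to row signs. Unless NP = RP, the problem also stays intractable when a program for the mapping is given.

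**Key Words.** Nonlinear equations, box constraints, Newton's method, principal minors, $P$-matrices, lower complexity bounds.

## 1 Introduction

This paper is concerned with the cost of solving

$$F(x)=0,\qquad x\in[l,u], \tag{1}$$

where $F$ takes values in $\mathbb R^n$ and is continuously differentiable near the box $[l,u]\subseteq\mathbb R^n$. The bounds are finite, and we scale the variables so that $[l,u]=[-1,1]^n$. Since $F$ may be undefined elsewhere, we are interested in *feasible methods*. Such a method evaluates $F$ and $F'$ at points of the box, chosen adaptively and possibly at random, and then returns a point of the box.

An example is the active set method of Kanzow [11]. It sends some variables to their bounds, discards the equations with the same indices, and applies Newton's method to the rest. Its regularity condition therefore asks that certain principal submatrices of the Jacobian be nonsingular at a solution. This gives fast local convergence. Globally, the method is only known to approach stationary points of a least squares merit function.

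We ask whether a solution can be found efficiently if this regularity holds everywhere and uniformly. For $K\ge1$, let $\mathcal F(n,K)$ be the class of all $F$ for which (1) is solvable and, in the maximum norm,

$$\|F'(x)\|\le K,\qquad \|F'(x)-F'(y)\|\le K\|x-y\|, \tag{2}$$

$$F'(x)_{\mathcal{II}}\text{ is nonsingular with }\|F'(x)_{\mathcal{II}}^{-1}\|\le K \tag{3}$$

for all $x,y\in[l,u]$ and all nonempty $\mathcal I\subseteq\{1,\dots,n\}$. There are good reasons to expect a positive answer:

1. Every reduced Newton system is well conditioned at every feasible point, whatever active set is chosen.

2. In the absence of bounds, condition (3) for the full Jacobian alone gives a unique solution, and a damped Newton method finds it in a number of steps that does not involve $n$ [16, 17].

3. If the principal minors are positive, so that $F'(x)$ is a $P$-matrix, then $F$ is one-to-one by the theorem of Gale and Nikaido [5]. In the plane, they proved this for nonzero principal minors of any signs.

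We show that the answer is negative, and that the signs are responsible. By (3), each principal minor has constant sign on the box. After multiplying some equations by $-1$, the diagonal of $F'$ is positive. We call the smallest number of indices whose deletion then leaves a $P$-matrix the *defect* of $F$. Our results are as follows.

* For $K$ above an absolute constant and accuracy $\varepsilon<1/2$, the worst-case number of evaluations needed to reach $\|F(x)\|\le\varepsilon$ on the members of $\mathcal F(n,K)$ with defect at most $r\le n$ lies between
$$\tfrac12\exp(\lfloor r/3\rfloor/32)-1\qquad\text{and}\qquad(15K^5)^r\big(500K^{11}+\log_2\log_2(1/\varepsilon)\big).$$
The hard mappings are one-to-one, as are all their principal subsystems (Theorem 4.8).

* If the signs are those of a block diagonal matrix with blocks of order at most two, the cost is independent of $n$ (Proposition 3.5). Blocks of order three already give the exponential bound.

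* Consider weakly coupled systems whose diagonal Jacobian blocks lie in an open, connected, scaling invariant set of nonsingular matrices in which no off-diagonal entry has a fixed sign. Either this set consists of $P$-matrices up to row signs, or the systems are exponentially hard (Theorem 4.6).

* Unless NP = RP, no polynomial-time algorithm solves (1) on $\mathcal F(n,K)$ for a suitable absolute $K$, even if it can inspect a program for $F$ (Theorem 4.9).

Exponential lower bounds are classical for global optimization [14] and for Brouwer fixed points [8], where no regularity is assumed. We borrow from this literature the device of hiding a random perturbation from a fixed sequence of queries. The closest result we know is due to Su, Zhang and Zhao [19], who obtain an exponential bound for deterministic methods applied to uniformly nondegenerate gradient systems on a ball. Their condition refers to the full Jacobian. Here all $2^n-1$ principal submatrices must remain well conditioned at every point, and the constructions have to avoid the positive sign pattern, for which the problem is easy. Our upper bound combines known tools, credited below. The lower bounds are the main contribution.

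The idea is the following. Under the $P$-matrix condition, a single point certifies that (1) has no solution, namely the solution of the associated complementarity problem. We exhibit an unsolvable affine system in three variables for which no point does so. It can be deformed into a solvable system in four ways, without changing the sign of any principal minor, and each point of the box is left untouched by at least one of the four deformations. We take many copies of this system, assign a secret deformation to each, and switch the deformations on only when nearly all copies are in the right region. The coupling can be arranged so that it contributes nothing to any principal minor.

Section 2 states the algorithm for the upper bound, and Section 3 analyzes it. The lower bounds are proved in Section 4. Section 5 lists some remaining questions.

Notation: $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $y_+$ is the projection of $y$ onto the box. Subvectors and submatrices are written $x_{\mathcal I}$ and $A_{\mathcal{IJ}}$. The identity matrix is $I$, its columns are $e_j$, and $e$ is the vector of ones. A signature matrix is a diagonal matrix with entries $\pm1$. A matrix is *nondegenerate* if all its principal minors are nonzero. A mapping $G$ is *principally injective* on a box if

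$$(x_j-y_j)\,(G_j(x)-G_j(y))=0\ \text{ for all }j\quad\Longrightarrow\quad x=y. \tag{4}$$

This means that $x_{\mathcal I}\mapsto G(x)_{\mathcal I}$ is one-to-one for each $\mathcal I$ and each value of the other variables. It is the sign-free analogue of the $P$-function property [13].

## 2 Algorithm

Let $F\in\mathcal F(n,K)$ have a Jacobian with positive diagonal. Let $\mathcal R$ be a set of $r$ indices, with complement $\mathcal S$, such that $F'(x)_{\mathcal{SS}}$ is a $P$-matrix. The row signs and a smallest such set are determined by a single Jacobian, although the search for this set may be expensive.

We put $\mu:=1/(14K^5)$ and smooth the projection onto $[-1,1]$ by

$$\pi(t):=\frac1{2\mu}\int_{-\mu}^{\mu}\max\{-1,\min\{1,t+\tau\}\}\,d\tau .$$

The function $\pi$ takes values in $[-1,1]$, and $\pi(0)=0$. Its derivative lies in $[0,1]$ and has Lipschitz constant $1/(2\mu)$. Moreover, $|\pi(t)-t|\le\mu$ on $[-1,1]$. We apply $\pi$ to vectors componentwise. For $w\in[-1,1]^{\mathcal R}$, define

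$$H_w(z):=F(\pi(z),w)_{\mathcal S}+z-\pi(z),\qquad z\in\mathbb R^{\mathcal S},$$

where $(\pi(z),w)$ is the point with $x_{\mathcal S}=\pi(z)$ and $x_{\mathcal R}=w$.

**Algorithm 2.1** *(Reduced Newton Method with Restarts)*

(S.0) *(Initialization)*
Choose $\varepsilon\in(0,1/2]$. Set $\Lambda:=112K^{10}$ and $J:=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Divide $[-1,1]^{\mathcal R}$ into $\lceil1/\mu\rceil^r$ equal cubes, and let $\mathcal W$ be the set of their centers.

(S.1) *(Restart)*
Remove a point $w$ from $\mathcal W$, and set $z:=0$.

(S.2) *(Damped Steps of Reduced Dimension)*
While $\|H_w(z)\|>K\mu$: solve $H_w'(z)d=-H_w(z)$ and set
$$z\leftarrow z+\frac{d}{\Lambda\|H_w(z)\|}.$$

(S.3) *(Projected Newton Steps)*
Set $x:=(\pi(z),w)$. Repeat $J$ times: solve $F'(x)d=-F(x)$ and set $x\leftarrow[x+d]_+$.

(S.4) *(Termination Criterion)*
If $\|F(x)\|\le\varepsilon$: STOP. Otherwise go to (S.1).

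We add a few comments. All evaluations take place in the box, and each is followed by at most one linear system. If $r=0$, the set $\mathcal W$ has one element and there is a single pass.

As in [11], Step (S.2) freezes some variables and drops the equations with the same indices. Here these indices are selected by the signs of the minors. The mapping $H_w$ is Robinson's normal map [18] for the reduced system, smoothed in the manner of [1, 4]. The stepsize is that of Polyak and Tremba [17]. We have not tried to optimize the powers of $K$.

## 3 Convergence

The analysis uses the positivity of the minors only through the following lemma. The quantity estimated there is familiar from error bounds for linear complementarity problems [2].

**Lemma 3.1** *Let $A$ be a $P$-matrix with $\|A\|\le K$ and $\|A_{\mathcal{II}}^{-1}\|\le K$ for all nonempty $\mathcal I$. If $D=\operatorname{diag}(d_i)$ with $d_i\in[0,1]$, then $M:=AD+I-D$ is nonsingular and $\|M^{-1}\|\le2K^2$.*

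**Proof.** Let $M_{\mathcal I}$ be the matrix obtained for $d_i=1$ on $\mathcal I$ and $d_i=0$ on its complement $\mathcal J$. After a permutation,

$$M_{\mathcal I}=\begin{pmatrix}A_{\mathcal{II}}&0\\A_{\mathcal{JI}}&I\end{pmatrix},\qquad M_{\mathcal I}^{-1}=\begin{pmatrix}A_{\mathcal{II}}^{-1}&0\\-A_{\mathcal{JI}}A_{\mathcal{II}}^{-1}&I\end{pmatrix}.$$

Thus $\det M_{\mathcal I}>0$ and $\|M_{\mathcal I}^{-1}\|\le2K^2$. The determinant and the adjugate of $M$ are affine in each $d_i$. With $\omega_{\mathcal I}:=\prod_{i\in\mathcal I}d_i\prod_{i\notin\mathcal I}(1-d_i)$, we therefore have

$$\det M=\sum_{\mathcal I}\omega_{\mathcal I}\det M_{\mathcal I}>0,\qquad\operatorname{adj}M=\sum_{\mathcal I}\omega_{\mathcal I}(\det M_{\mathcal I})\,M_{\mathcal I}^{-1}.$$

Hence $M^{-1}$ is a convex combination of the matrices $M_{\mathcal I}^{-1}$. □

We can now bound the length of the inner loop.

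**Lemma 3.2** *For every $w$, the mapping $H_w$ is a bijection whose inverse has Lipschitz constant $2K^2$, and Step (S.2) ends after at most $448K^{11}$ iterations.*

**Proof.** We have $H_w'(z)=AD+I-D$ with $A=F'(\pi(z),w)_{\mathcal{SS}}$ and $D=\operatorname{diag}(\pi'(z_i))$. So $\|H_w'(z)^{-1}\|\le2K^2$ for all $z$. By Hadamard's theorem [16], a continuously differentiable mapping of a Euclidean space into itself with uniformly bounded inverse Jacobian is a diffeomorphism. This gives the first statement.

The Jacobian $H_w'$ has Lipschitz constant $K+(K+1)/(2\mu)\le28K^6$, and $28K^6(2K^2)^2=\Lambda$. The stepsize $t=1/(\Lambda\|H_w(z)\|)$ is less than $1/(\Lambda K\mu)\le1$. Therefore

$$\|H_w(z+td)\|\le(1-t)\|H_w(z)\|+\frac\Lambda2t^2\|H_w(z)\|^2=\|H_w(z)\|-\frac1{2\Lambda}.$$

Since (1) is solvable, (2) gives $\|H_w(0)\|\le2K$. Hence there are at most $4K\Lambda=448K^{11}$ iterations. □

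Next we show that one of the restarts is successful.

**Lemma 3.3** *Let $x^*$ solve (1), and let $\|w-x^*_{\mathcal R}\|\le\mu$. Then the pass with this $w$ ends with $\|F(x)\|\le\varepsilon$.*

**Proof.** The point $(\pi(x^*_{\mathcal S}),w)$ is within $\mu$ of $x^*$, so $\|H_w(x^*_{\mathcal S})\|\le2K\mu$. At the end of Step (S.2), Lemma 3.2 gives

$$\|z-x^*_{\mathcal S}\|\le2K^2\cdot3K\mu=6K^3\mu .$$

The first point $x^0$ of Step (S.3) thus satisfies $\|x^0-x^*\|\le7K^3\mu=1/(2K^2)$.

The projection is nonexpansive in the maximum norm. By (2) and (3), the subsequent points satisfy $\|x^{j+1}-x^*\|\le K^2\|x^j-x^*\|^2$. It follows that

$$\|F(x^J)\|\le K^2\|x^J-x^*\|\le2^{-2^J}\le\varepsilon.\qquad\square$$

**Theorem 3.4** *Let $F\in\mathcal F(n,K)$ have defect at most $r$, and let $0<\varepsilon\le1/2$. Algorithm 2.1 finds a feasible point with $\|F(x)\|\le\varepsilon$ using at most*

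$$(15K^5)^r\big(500K^{11}+\log_2\log_2(1/\varepsilon)\big)$$

*evaluations and linear systems.*

**Proof.** The set $\mathcal W$ has at most $(15K^5)^r$ points, and one of them is within $\mu$ of $x^*_{\mathcal R}$. By Lemma 3.2, each pass needs at most $448K^{11}+J+1$ evaluations. One further evaluation determines the row signs and $\mathcal R$. Now apply Lemma 3.3. □

Some negative minors are harmless, because they can be removed by exchanging equations. Write $s(\mathcal I)$ for the sign of $\det F'(x)_{\mathcal{II}}$, with $s(\emptyset)=1$.

**Proposition 3.5** *Let $F\in\mathcal F(n,K)$. Suppose that the indices are partitioned into sets $\mathcal B$ with at most two elements such that $s(\mathcal I)=\prod_{\mathcal B}s(\mathcal I\cap\mathcal B)$ for all $\mathcal I$. Then there is a signed permutation matrix $\Pi$, determined by any one Jacobian, such that $\Pi F$ belongs to $\mathcal F(n,K)$ and has defect zero.*

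**Proof.** We may assume that the diagonal is positive. The matrices $F'(x)+E$ with $x\in[l,u]$ and $\|E\|<1/K$ form a connected set $\mathcal U$. By (3), they all have the sign pattern $s$.

Let $A\in\mathcal U$, and let $\mathcal B=\{i,j\}$ satisfy $s(\mathcal B)=-1$. For $\mathcal I$ disjoint from $\mathcal B$, the Schur complement

$$S_{\mathcal I}:=A_{\mathcal{BB}}-A_{\mathcal{BI}}A_{\mathcal{II}}^{-1}A_{\mathcal{IB}}$$

has positive diagonal and negative determinant. Its two off-diagonal entries are therefore nonzero and have a common sign.

Adding an index to $\mathcal I$ changes $S_{\mathcal I}$ by a matrix of rank at most one. Along the segment between the two Schur complements, the diagonal entries and the determinant are affine and so keep their signs. The off-diagonal entries cannot vanish there. Their sign is thus $\sigma:=\operatorname{sign}a_{ij}$ for every $\mathcal I$, and $\sigma$ is constant on $\mathcal U$.

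Exchange rows $i$ and $j$ and multiply both by $\sigma$. This turns every $S_{\mathcal I}$ into a $P$-matrix. The new sign pattern is again of product form, with one negative block fewer. Repeating the step, we obtain $\Pi$ such that $\Pi\mathcal U$ consists of $P$-matrices.

In an induced norm, a nonsingular matrix $M$ has distance $1/\|M^{-1}\|$ from the singular matrices [10]. No perturbation of norm less than $1/K$ makes a principal submatrix of $\Pi F'(x)$ singular, so $\Pi F$ satisfies (3). It satisfies (2) because $\Pi$ is an isometry. □

## 4 Lower Bounds

We carry out the construction for a general set of matrices and specialize it afterwards.

**Assumption 4.1** *$\mathcal C$ is a nonempty, open and connected set of nonsingular $k\times k$ matrices, $k\ge2$. It is invariant under left and right multiplication by positive diagonal matrices, and every off-diagonal entry takes both signs on $\mathcal C$.*

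We say that $\mathcal C$ is of *$P$-type* if $\Sigma\mathcal C$ consists of $P$-matrices for some signature matrix $\Sigma$. Our first lemma brings all other sets into a normal form.

**Lemma 4.2** *Let $\mathcal C$ satisfy Assumption 4.1 and not be of $P$-type. After replacing $\mathcal C$ by $\Sigma_1\mathcal C\Sigma_2$ with suitable signature matrices,*

$$\text{some }A_0\in\mathcal C\text{ satisfies }A_0e=-e,\quad\text{and each entry is positive somewhere on }\mathcal C. \tag{5}$$

**Proof.** Since $\mathcal C$ is open, there is a signature matrix $\Sigma$ such that $\Sigma\mathcal C$ contains a matrix with positive diagonal. By hypothesis, $\Sigma\mathcal C$ also contains a matrix $B$ which is not a $P$-matrix. By the characterization of Fiedler and Pták [3], there is a $d\ne0$ with $d_i(Bd)_i\le0$ for all $i$.

Choose $(\tilde d,\tilde b)$ close to $(d,Bd)$ with $\tilde d_i\tilde b_i<0$ for all $i$. Then

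$$\tilde B:=B+(\tilde b-B\tilde d)\,\tilde d^T/\tilde d^T\tilde d$$

lies in $\Sigma\mathcal C$ and maps $\tilde d$ to $\tilde b$. Put $\Sigma_2:=\operatorname{diag}(\operatorname{sign}\tilde d_i)$ and $\Sigma_1:=\Sigma_2\Sigma$. The matrix $\Sigma_2\tilde B\Sigma_2$ maps a positive vector to a negative one, and positive diagonal scalings turn it into $A_0$.

Conjugation by $\Sigma_2$ preserves diagonal entries, and the off-diagonal entries still take both signs. This gives the second part of (5). □

The signature matrices only reflect variables and equations, which changes neither the box nor the norms. We therefore assume (5), together with Assumption 4.1, in the next three lemmas.

The linear mapping $A_0z$ reaches a positive vector when all variables decrease. We now show that a nonlinear mapping can reach the same vector when any one variable *increases*. A positive column need not occur in $\mathcal C$, but it can be produced by averaging along a path, as in one-dimensional convex integration [6].

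**Lemma 4.3** *There are $\lambda\ge1$, $\eta>0$ with $\eta\|A_0\|\le1/2$, and $C^\infty$ mappings $G^1,\dots,G^k:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(a) $G^j(z)=A_0z$ if $z_j\le1/2$, and $G^j(e_j)=\lambda e$.*

*(b) The Jacobian of $G^j$ lies in $\mathcal C$ on the box*
$$T_j:=\{z\mid-1\le z_j\le\lambda+2,\ |z_i|\le\eta\text{ for }i\ne j\}.$$

*(c) If $\mathcal C$ consists of nondegenerate matrices, then $G^j$ is principally injective on $T_j$.*

**Proof.** Since $\mathcal C$ is open and connected, (5) provides a smooth path $B:\mathbb R\to\mathcal C$ with $B(t)=A_0$ for $t\le1/2$ such that each entry $B(t)_{ij}$ is positive on some open interval $U_{ij}\subseteq(1/2,1)$. Choose $\lambda\ge1$ with $\lambda\ge\int_0^1B(t)_{ij}\,dt$ for all $i,j$. Then there are smooth functions $\phi_{ij}\ge0$ with support in $U_{ij}$ such that

$$\int_0^1(1+\phi_{ij}(t))B(t)_{ij}\,dt=\lambda .$$

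The path $A_j(t):=\operatorname{diag}(1+\phi_{1j}(t),\dots,1+\phi_{kj}(t))\,B(t)$ stays in $\mathcal C$. Define

$$G^j(z):=\int_0^{z_j}A_j(t)e_j\,dt+A_j(z_j)(z-z_je_j).$$

Statement (a) follows at once. The Jacobian of $G^j$ is

$$A_j(z_j)+A_j'(z_j)(z-z_je_j)e_j^T .$$

On $T_j$, the first term ranges over a compact subset of the open set $\mathcal C$, and the second is $O(\eta)$. This proves (b) for all small $\eta$.

Suppose that (c) fails for arbitrarily small $\eta$. Then there are sequences $z^\nu\ne y^\nu$ which satisfy the premise of (4) and converge to points $te_j$ and $t'e_j$. The $(j,j)$ entry does not vanish on $\mathcal C$, so the $j$th component of $G^j(\tau e_j)$ is strictly monotone in $\tau$. Passing to the limit in the premise of (4) therefore gives $t=t'$.

Along a subsequence, $(z^\nu-y^\nu)/\|z^\nu-y^\nu\|$ tends to some $d\ne0$. Dividing the premise by $\|z^\nu-y^\nu\|^2$ yields $d_i(A_j(t)d)_i=0$ for all $i$. The principal submatrix of $A_j(t)$ on the support of $d$ is then singular, a contradiction. □

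By stretching the variables near suitable faces, we turn these mappings into deformations of one affine system on $Q:=[-1,1]^k$. Put

$$g(\xi):=\eta A_0\xi-\lambda e .$$

Every component of $g$ is at most $-1/2$ on $Q$. We also fix a smooth function $\rho:\mathbb R\to[0,1]$ with $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1/2,\infty)$.

**Lemma 4.4** *For $a=0,\dots,k$, there are $C^\infty$ mappings $g^a:\mathbb R\times\mathbb R^k\to\mathbb R^k$ and $\chi_a:\mathbb R^k\to[0,1]$ such that the following holds for all $\theta\in[0,1]$ and $\xi\in Q$.*

*(a) The Jacobian of $g^a(\theta,\cdot)$ at $\xi$ lies in $\mathcal C$.*

*(b) $g^a(\theta,\xi)=g(\xi)$ if $\theta=0$ or $\chi_a(\xi)<1$.*

*(c) $g^a(1,\cdot)$ has a zero $\xi^a$ in the interior of $Q$, and $\chi_a(\xi^a)=1$.*

*(d) $\chi_a(\xi)=0$ for at least one $a$.*

*(e) If $\mathcal C$ consists of nondegenerate matrices, then $g^a(\theta,\cdot)$ is principally injective on $Q$.*

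**Proof.** Let $\psi$ be smooth and nondecreasing with $\psi=0$ on $(-\infty,1/2]$ and $\psi(1)=\lambda+1$. For $j=1,\dots,k$, put

$$\Phi^j(\theta,\xi):=\eta\xi+\theta\psi(\xi_j)e_j,\qquad\chi_j(\xi):=\rho(\xi_j).$$

For $a=0$, put $G^0(z):=A_0z$ and

$$\Phi^0(\theta,\xi):=\eta\xi-\theta\sum_{j=1}^k\psi(-\xi_j)e_j,\qquad\chi_0(\xi):=1-\prod_{j=1}^k(1-\rho(-\xi_j)).$$

In all cases, define $g^a(\theta,\xi):=G^a(\Phi^a(\theta,\xi))-\lambda e$.

The $i$th component of $\Phi^a(\theta,\cdot)$ depends only on $\xi_i$ and has derivative at least $\eta$. Since $\|A_0\|\ge1$, we have $\eta\le1/2$, so $\Phi^j(\theta,Q)\subseteq T_j$. Statements (a) and (e) now follow from Lemma 4.3 and the scaling invariance of $\mathcal C$. For $a=0$, note that a nondegenerate matrix defines a principally injective linear mapping.

If $\chi_j(\xi)<1$, then $\xi_j<1/2$. If $\chi_0(\xi)<1$, then $-\xi_j<1/2$ for all $j$. In these cases, and also for $\theta=0$, we have $\Phi^a(\theta,\xi)=\eta\xi$. Thus (b) follows from Lemma 4.3 (a).

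The function $\eta t+\psi(t)$ takes the values $1$ and $\lambda$ at points $t_1,t_\lambda\in(1/2,1)$. For $\xi^j:=t_1e_j$ and $\xi^0:=-t_\lambda e$, we get $\Phi^j(1,\xi^j)=e_j$ and $\Phi^0(1,\xi^0)=-\lambda e$. This proves (c).

Finally, if $\xi_j\le0$ for some $j$, then $\chi_j(\xi)=0$. Otherwise $\chi_0(\xi)=0$. This is (d). □

We now couple $m$ copies. Let $n=km$, and split $x$ into blocks $x^{(1)},\dots,x^{(m)}\in Q$. For $v\in\{0,\dots,k\}^m$, define

$$\bar\chi_v(x):=\frac1m\sum_{i=1}^m\chi_{v_i}(x^{(i)}),\qquad\theta_v(x):=\rho\big((k+1)\bar\chi_v(x)-k-\tfrac12\big),$$

$$F_v(x)^{(i)}:=g^{v_i}\big(\theta_v(x),x^{(i)}\big),\qquad F_\circ(x)^{(i)}:=g(x^{(i)}). \tag{6}$$

To describe the Jacobians, let $\mathcal D\subseteq\mathcal C$ be compact. We call a mapping $F$ *weakly coupled with data $(\mathcal D,K)$* if it satisfies (2) and, at each feasible $x$, the blocks can be ordered so that

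$$F'(x)=\begin{pmatrix}D_1&E\\0&D_2\end{pmatrix}, \tag{7}$$

where $D_1$ and $D_2$ are block diagonal with blocks in $\mathcal D$. The ordering may depend on $x$, and one of the two parts may be empty.

The principal minors of (7) are those of $\operatorname{diag}(D_1,D_2)$. Suppose that $\mathcal C$ consists of nondegenerate matrices, and let $\kappa$ bound the inverses of all principal submatrices on $\mathcal D$. Block triangular inversion then gives

$$\|F'(x)_{\mathcal{II}}^{-1}\|\le\kappa+\kappa^2K\qquad\text{for all nonempty }\mathcal I. \tag{8}$$

**Lemma 4.5** *The mappings $F_v$ are weakly coupled with data that do not depend on $m$ or $v$. Each of them has a zero in the interior of the box. If $\mathcal C$ consists of nondegenerate matrices, they are principally injective on the box.*

**Proof.** Differentiating (6) gives $F_v'(x)=D+pq^T$. Here $D$ is block diagonal with blocks $\partial_\xi g^{v_i}(\theta_v(x),x^{(i)})$, and

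$$p^{(i)}=\partial_\theta g^{v_i}(\theta_v(x),x^{(i)}),\qquad q^{(i)}=\frac{k+1}m\,\rho'\big((k+1)\bar\chi_v(x)-k-\tfrac12\big)\nabla\chi_{v_i}(x^{(i)}).$$

By Lemma 4.4 (a), the blocks of $D$ lie in a fixed compact subset of $\mathcal C$. If $\chi_{v_i}(x^{(i)})<1$, then $p^{(i)}=0$ by Lemma 4.4 (b). If $\chi_{v_i}(x^{(i)})=1$, then $x^{(i)}$ maximizes $\chi_{v_i}$ on $\mathbb R^k$, so $q^{(i)}=0$. Listing the blocks of the second kind first gives (7).

The average $\bar\chi_v$ has a Lipschitz constant in the maximum norm that is independent of $m$ and $v$. The entries of the $i$th blocks of $D$, $p$ and $mq$ come from a fixed finite list of smooth functions of $(\bar\chi_v(x),x^{(i)})\in[0,1]\times Q$. They are therefore uniformly bounded and uniformly Lipschitz continuous. A row of $D$ has at most $k$ nonzero entries, and a row of $pq^T$ has $km$ entries, each carrying the factor $1/m$. Hence (2) holds with a constant independent of $m$ and $v$.

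At $x^*:=(\xi^{v_1},\dots,\xi^{v_m})$ we have $\bar\chi_v=1$ and $\theta_v=1$. Thus $F_v(x^*)=0$.

Now let $\mathcal C$ consist of nondegenerate matrices, and let $x,y$ satisfy the premise of (4) for $F_v$. If $\chi_{v_i}(y^{(i)})<1$, then Lemma 4.4 (b) gives $F_v(y)^{(i)}=g^{v_i}(\theta_v(x),y^{(i)})$, and Lemma 4.4 (e) yields $x^{(i)}=y^{(i)}$. The same holds if $\chi_{v_i}(x^{(i)})<1$. In the remaining case, both values equal $1$. So $\chi_{v_i}(x^{(i)})=\chi_{v_i}(y^{(i)})$ for all $i$, and hence $\theta_v(x)=\theta_v(y)$. Applying Lemma 4.4 (e) to every block gives $x=y$. □

These preparations lead to the following dichotomy.

**Theorem 4.6** *Let $\mathcal C$ satisfy Assumption 4.1.*

*(a) Let $\mathcal C$ be of $P$-type. For all data $(\mathcal D,K)$, there is a constant $C$, independent of $m$, such that a feasible method reaches $\|F(x)\|\le\varepsilon\le1/2$ on every solvable weakly coupled system with these data within $C+\log_2\log_2(1/\varepsilon)$ evaluations.*

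*(b) Let $\mathcal C$ not be of $P$-type. Then there are data $(\mathcal D,K)$ with the following property. For every $m$ and every feasible method using at most $N$ evaluations, there is a solvable weakly coupled $C^\infty$ system with $m$ blocks and these data on which the method reaches $\|F(x)\|<1/2$ with probability at most*

$$(N+1)\exp\Big(-\frac m{2(k+1)^2}\Big). \tag{9}$$

*This remains true if each evaluation returns the derivatives of all orders.*

**Proof.** (a) After a change of row signs, the matrices (7) are $P$-matrices. The claim follows from (8) and Theorem 3.4 with $r=0$.

(b) By Lemma 4.2, we may assume (5) and use the mappings $F_v$. Say that a feasible point $x$ *exposes* $v$ if

$$\bar\chi_v(x)\ge1-\frac1{2(k+1)}.$$

If $x$ does not expose $v$, then $\theta_v$ vanishes near $x$. By Lemma 4.4 (b), $F_v=F_\circ$ at all feasible points near $x$. All derivatives of the two mappings then agree at $x$, and $\|F_v(x)\|\ge1/2$.

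Choose $v$ uniformly at random. For fixed $x$, the numbers $\chi_{v_i}(x^{(i)})$ are independent and lie in $[0,1]$. By Lemma 4.4 (d), their means are at most $1-1/(k+1)$. Hoeffding's inequality [9] states that an average of $m$ independent variables in $[0,1]$ exceeds its mean by $t$ or more with probability at most $\exp(-2mt^2)$. So $x$ exposes $v$ with probability at most $\exp(-m/(2(k+1)^2))$.

Fix the random choices of the method, and run it on $F_\circ$ for at most $N$ evaluations. This produces at most $N+1$ points, including the output, and they do not depend on $v$. If none of them exposes $v$, then by induction the run on $F_v$ is identical, and it fails. The probability that one of them exposes $v$ is at most (9). Averaging over the random choices of the method shows that the bound holds for at least one $v$. □

In particular, the $P$-matrices are a maximal tractable set. Any open, connected, scaling invariant set of nonsingular matrices that properly contains them falls under part (b).

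Such a set contains degenerate matrices, so it does not yet settle our question. For this we use *almost $P$-matrices* [15]. Their proper principal minors are positive and their determinant is negative.

**Lemma 4.7** *Let $k\ge3$ and $A_0:=(2k-1)I-2ee^T$. Then $A_0$ is an almost $P$-matrix. Its connected component $\mathcal C$ in the set of these matrices satisfies Assumption 4.1 and (5), and is not of $P$-type.*

**Proof.** We have $A_0e=-e$, and all proper principal submatrices of $A_0$ are positive definite. Let $Z$ be skew-symmetric with $Ze=0$. The proper principal submatrices of $A_0+Z$ have positive definite symmetric parts, hence positive determinants. Moreover, $A_0+Z$ maps $e$ to $-e$ and acts on the orthogonal complement of $e$ as $(2k-1)I+Z$. Its determinant is therefore negative. These matrices $Z$ form a linear space, so $A_0+Z\in\mathcal C$.

For distinct indices $i,j,h$, take $Z=t(Y-Y^T)$ with $Y=e_ie_j^T+e_je_h^T+e_he_i^T$. The $(i,j)$ entry of $A_0+Z$ is $t-2$, which takes both signs.

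The component $\mathcal C$ is open. It is scaling invariant because the positive diagonal matrices form a connected group which preserves the signs of all minors. Its members have positive diagonal and negative determinant, so it is not of $P$-type. □

We are now able to prove the main result. Let $N(n,r,K,\varepsilon)$ be the smallest number of evaluations with which some feasible method reaches $\|F(x)\|\le\varepsilon$, with probability at least $1/2$, for every $F\in\mathcal F(n,K)$ of defect at most $r$.

**Theorem 4.8** *For every $k\ge3$, there is a constant $K_k$ such that the following statements hold.*

*(a) For each $m$, the class $\mathcal F(km,K_k)$ contains a finite family of principally injective $C^\infty$ mappings of defect $m$ whose principal minors of order less than $k$ are positive. Every feasible method with at most $N$ evaluations reaches $\|F(x)\|<1/2$ with probability at most (9) on some member of this family.*

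*(b) For $K\ge K_3$, $0\le r\le n$ and $0<\varepsilon<1/2$,*

$$\tfrac12\exp(\lfloor r/3\rfloor/32)-1\ \le\ N(n,r,K,\varepsilon)\ \le\ (15K^5)^r\big(500K^{11}+\log_2\log_2(1/\varepsilon)\big).$$

**Proof.** (a) Take the mappings $F_v$ for the set $\mathcal C$ of Lemma 4.7. By Lemma 4.5 and (8), they are principally injective and lie in $\mathcal F(km,K_k)$, with $K_k$ independent of $m$ and $v$. By (7), the principal minor on $\mathcal I$ has sign $(-1)^b$, where $b$ is the number of blocks contained in $\mathcal I$. So the minors of order less than $k$ are positive. A deletion leaves a $P$-matrix exactly if it meets every block, so the defect is $m$. The probability bound was shown for this family in the proof of Theorem 4.6.

(b) The upper bound is Theorem 3.4. The lower bound is trivial for $r<3$. Otherwise use (a) with $k=3$ and $m=\lfloor r/3\rfloor$, and append the equations $x_j=0$ for $j>3m$. A success probability of $1/2$ requires $(N+1)\exp(-m/32)\ge1/2$. □

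The estimates in Lemma 4.5 apply to column sums as well as row sums. The hard mappings therefore satisfy (2) and (3) in the Euclidean norm too, again with constants independent of the dimension.

Our last result shows that the difficulty is not caused by treating $F$ as a black box. It uses two known facts.

* There are polynomial-time computable codes $\mathrm{Enc}:\{0,1\}^\nu\to\{0,1,2,3\}^m$, with $m$ polynomial in $\nu$, for which all messages whose codewords agree with a given word in at least $7m/24$ positions can be listed in polynomial time. This is the case $q=4$ of list decoding from agreement $1/q+\delta$ [7].
* If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then NP = RP [20].

The idea of encoding a witness with a list decodable code goes back to Kumar and Sivakumar [12].

**Theorem 4.9** *There is an absolute constant $K$ with the following property. To every Boolean formula $\varphi$ with exactly one satisfying assignment corresponds a mapping $F_\varphi\in\mathcal F(n,K)$, with $n$ polynomial in the size of $\varphi$, such that:*

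*(a) $F_\varphi(x)$ and $F_\varphi'(x)$ can be computed exactly and in polynomial time from $\varphi$ and a rational feasible point $x$;*

*(b) the satisfying assignment can be computed in polynomial time from $\varphi$ and any rational feasible $x$ with $\|F_\varphi(x)\|<1/2$.*

*Hence, unless NP = RP, no randomized polynomial-time algorithm finds such a point from the program in (a).*

**Proof.** We use the construction for $k=3$ and Lemma 4.7. For first-order evaluations, it only needs the auxiliary functions to be $C^2$. Take $B(t)=A_0+\tau(t)(Y-Y^T)$, where $\tau$ vanishes for $t\le1/2$ and takes both values $\pm3$ in $(1/2,1)$. Choose $\lambda$ and $\eta$ rational, and choose $\tau,\phi_{ij},\psi,\rho$ as $C^2$ splines with rational coefficients and breakpoints. Then $F_v(x)$ and $F_v'(x)$ can be computed exactly in polynomial time from $v$ and $x$.

Let $\alpha$ be the satisfying assignment, and put $v:=\mathrm{Enc}(\alpha)$ and $F_\varphi:=F_v$. Given $x$, use Lemma 4.4 (d) to find $y_i$ with $\chi_{y_i}(x^{(i)})=0$ for each $i$. Apply the list decoder to the three words $y+e$, $y+2e$, $y+3e$ (mod 4), and test each listed message in $\varphi$.

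If $x$ exposes $v$, then $\bar\chi_v(x)\ge7/8$, so $v_i\ne y_i$ in at least $7m/8$ positions. One of the three words then agrees with $v$ in at least $7m/24$ positions, and $\alpha$ is found.

Whenever $\alpha$ is found, we compute $v$ and evaluate (6). Otherwise $x$ does not expose $v$, and we return $F_\circ(x)$ and $F_\circ'(x)$. This proves (a). Every $x$ with $\|F_v(x)\|<1/2$ exposes $v$, which proves (b). □

## 5 Concluding Remarks

Nonsingular principal submatrices give fast local convergence of active set methods regardless of the signs of the minors. We have seen that the signs matter for the global problem. With positive minors, the number of Newton systems is independent of the dimension. With arbitrary signs, no choice of active sets, merit function or line search avoids an exponential worst case.

These are worst-case statements, and we have not computed the constant $K_3$. The construction uses lower and upper bounds on the variables, so it does not cover the nonnegative orthant. We have also not classified all sign patterns. Proposition 3.5 shows that a large defect need not make an individual pattern hard, and Theorem 4.6 does not apply when a negative minor of order two fixes the sign of an off-diagonal entry. It would be interesting to know which of those patterns are tractable.
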